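\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Second-Order\\ Path Kernel Interpolation Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean prediction of a model trained by stochastic gradient descent is determined, to second order in the learning rate, by three integrals along a diffusion: a path-kernel term, a curvature term and a sampling term. Guo, He and Morel deduced this formula from the weak approximation theorem of Li, Tai and E. We give a short proof that uses neither that theorem nor any regularity theory for the diffusion. The algorithm and the diffusion are perturbations of the same gradient descent map, so one Taylor expansion serves for both. What remains is to compare a sum of independent vectors with a Gaussian vector, which we do with the trapezoid rule. The mini-batch gradients need only be Lipschitz, and their covariance may be singular. The formulas for deterministic gradient descent and for momentum follow from the same lemmas.
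\end{abstract}

\section{Introduction}
Path kernels describe how each training example contributes to a prediction. Domingos~\cite{domingos} observed that a model $f(x,\Theta)$ trained by gradient flow on $\{(x_n,y_n^*)\}_{n=1}^N$ with loss $\ell$ satisfies
\[
f(x,\Theta_T)=f(x,\Theta_0)-\frac1N\sum_{n=1}^N\int_0^T
\bigl\langle\nabla f(x,\Theta_t),\nabla f(x_n,\Theta_t)\bigr\rangle\,
\frac{\partial\ell}{\partial f}\bigl(f(x_n,\Theta_t),y_n^*\bigr)\,dt .
\]
Guo, He and Morel carried this identity over to stochastic gradient descent (SGD) with learning rate $\eta$, first with error $O(\eta)$~\cite{ghm1} and then with error $O(\eta^2)$~\cite{ghm2}. Our subject is their second-order formula~\cite[Theorem 3.2]{ghm2}, together with its companions for gradient descent (GD) and for SGD with momentum (SGDM).

By It\^o's formula, that theorem is equivalent to
\begin{equation}\label{eq:weak}
\E f(x,\Theta_K)=\E f(x,Z_{K\eta})+O(\eta^2),
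\end{equation}
where $Z$ solves the stochastic modified equation. All the difficulty lies in~\eqref{eq:weak}, which~\cite{ghm2} quotes from Li, Tai and E~\cite{lte}. Their argument follows Milstein's method. It matches one-step moments by It\^o--Taylor expansions and sums the errors using three derivatives of the Kolmogorov function $z\mapsto\E[f(x,Z_t)\mid Z_0=z]$. The diffusion coefficient is a matrix square root and need not be smooth, so the equation is also mollified and a limit is taken. The semigroup proofs~\cite{fll,hlll} assume more smoothness, while Gess, Kassing and Konarovskyi~\cite{gkk} avoid the square root by using a different driving noise.

We replace the Kolmogorov function by the prediction composed with the remaining steps of \emph{deterministic} GD. Its regularity follows from the chain rule. Expansions around the noiseless dynamics have been used before for smooth losses. The closest precedent is the telescoping argument of Feng, Gao, Li, Liu and Lu~\cite{fglll}; see also the explicit error terms in~\cite{perko}. Linearizing the fluctuations is classical in stochastic approximation~\cite{ky}. Our point is that these two devices, applied once to a recursion that covers both processes, reduce~\eqref{eq:weak} to a normal approximation for independent sums. That estimate, Lemma~\ref{lem:clt}, is known in a sharper form, due to Fang, Su, Wang and Wang~\cite{fsww} after work of Bonis~\cite{bonis}. We include a half-page proof of the form we need, adapting the symmetry argument of Fang and Koike~\cite{fk} for Stein's exchangeable pairs.

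The formulas belong to~\cite{ghm2}. This paper contributes the following simplifications of their proofs.
\begin{itemize}
\item The SGD formula is proved without Kolmogorov equations, derivatives of stochastic flows, It\^o--Taylor expansions or mollified diffusions. The diffusion coefficient is never differentiated.
\item No smoothness is added. The proof covers cases in which the Kolmogorov function is not even differentiable.
\item The SGDM formula needs only a scalar integrating factor. The fundamental matrix, the estimates of Malliavin derivatives and the pathwise boundedness hypotheses of~\cite{ghm2} are not needed.
\end{itemize}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} proves the three formulas. Section~\ref{sec:impl} examines the hypotheses, and Section~\ref{sec:concl} sums up. The normal approximation is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
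\subsection{Parameterized learning models}
Let $f(x,\Theta)$ be differentiable in $\Theta\in\R^d$, and let $\ell$ be differentiable in its first argument. Gradients are taken in $\Theta$. We write the output as a scalar; for vector outputs, argue with each coordinate of the test prediction. For a batch $\cB\subset\{1,\dots,N\}$, set
\[
L_\cB(\Theta)=\frac1{|\cB|}\sum_{n\in\cB}\ell\bigl(f(x_n,\Theta),y_n^*\bigr),\qquad L=L_{\{1,\dots,N\}}.
\]
Let $\cB_0,\cB_1,\dots$ be independent uniform batches of a fixed size. From a fixed $\Theta_0$, SGD iterates
\begin{equation}\label{eq:sgd}
\Theta_{k+1}=\Theta_k-\eta\nabla L_{\cB_k}(\Theta_k),\qquad 0\le k<K.
\end{equation}
The noise $\varepsilon_\cB=\nabla L-\nabla L_\cB$ has mean zero and covariance $\Sigma=\E_\cB[\varepsilon_\cB\varepsilon_\cB^\top]$. Throughout, $0<\eta<1$, and the training time $T=K\eta$ is bounded by a fixed constant. Constants $C$ never depend on $\eta$ or on time indices, and $|\cdot|$ is the Euclidean or Frobenius norm.

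\subsection{Gradient kernel and curvature kernel}
Along a parameter path $Z_t$, write $\ell_n'(t)=\frac{\partial\ell}{\partial f}(f(x_n,Z_t),y_n^*)$ and
\[
K_t(x,x')=\nabla f(x,Z_t)^\top\nabla f(x',Z_t),\qquad
K_t^{\rm cur}(x,x')=\nabla f(x,Z_t)^\top\nabla^2L(Z_t)\nabla f(x',Z_t).
\]
These kernels enter the proofs only through the substitution
\begin{equation}\label{eq:chain}
\nabla L(Z_t)=\frac1N\sum_{n=1}^N\nabla f(x_n,Z_t)\,\ell_n'(t).
\end{equation}

\subsection{The SDE associated with SGD}
Let $\cG^j$ be the class of $\cC^j$ maps whose derivatives of orders $0,\dots,j$ grow at most polynomially. For maps depending on $\eta$ or $k$, growth bounds and Lipschitz constants are required to be uniform.

\begin{assumption}\label{ass}
$f(x,\cdot)\in\cG^3$ at the test point $x$, $L\in\cG^4$, and every $\nabla L_\cB$ is Lipschitz.
\end{assumption}

The first two conditions are stated in~\cite[Theorem 3.2]{ghm2}. The third comes from~\cite[Lemma 3.1]{ghm2}, which defines the path in that theorem and is invoked in its proof. It cannot be omitted (Section~\ref{sec:lip}). That lemma also asks that $\nabla|\nabla L|^2$ be Lipschitz, which we do not need. The path is the solution of
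\begin{equation}\label{eq:sde}
dZ_t=-\Bigl[\nabla L+\frac\eta2\nabla^2L\,\nabla L\Bigr](Z_t)\,dt+\sqrt\eta\,\Sigma^{1/2}(Z_t)\,dW_t,\qquad Z_0=\Theta_0.
\end{equation}
We have $\Sigma=AA^\top$, where the columns of $A$ are a constant multiple of the Lipschitz maps $\varepsilon_\cB$. Hence $\Sigma^{1/2}$ is Lipschitz, by the matrix inequality $|(AA^\top)^{1/2}-(BB^\top)^{1/2}|\le\sqrt2\,|A-B|$ of~\cite{ay}. An SDE with locally Lipschitz coefficients of linear growth has a unique strong solution, whose moments on bounded intervals are controlled by the initial point and the growth constant~\cite[Chapter 2]{mao}. This applies to~\eqref{eq:sde} uniformly in $\eta$, since $\nabla^2L$ is bounded.

For a random quantity, $Y=O(\eta^\gamma)$ means that $\|Y\|_p:=(\E|Y|^p)^{1/p}\le C_p\eta^\gamma$ for \emph{every} $p\in[2,\infty)$. Such bounds multiply, by H\"older's inequality, and are preserved by conditional expectation. In particular, if $g\in\cG^j$, $Y=O(1)$ and $\delta=O(\eta^\gamma)$ with $\gamma\ge0$, the Taylor expansion of $g(Y+\delta)$ to degree $j-1$ has remainder $O(\eta^{j\gamma})$. We use the Burkholder--Davis--Gundy inequalities in the forms
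\begin{equation}\label{eq:bdg}
\Bigl\|\sum_jY_j\Bigr\|_p^2\le C_p\sum_j\|Y_j\|_p^2,\qquad
\Bigl\|\int Y_s\,dW_s\Bigr\|_p^2\le C_p\int\|Y_s\|_p^2\,ds,
\end{equation}
for martingale differences and adapted integrands respectively.

\section{Main Results}\label{sec:main}
Given a vector field $a$ on $\R^q$, possibly depending on $\eta$, put $\Psi(z)=z+\eta a(z)$. Every algorithm and every differential equation in this section leads to a recursion
\begin{equation}\label{eq:rec}
X_{k+1}=\Psi(X_k)+\eta\,\xi_k(X_k)+r_k,\qquad r_k=O(\eta^2),\quad \E_kr_k=O(\eta^3).
\end{equation}
Here $\E_k$ conditions on the randomness of the first $k$ steps, which determines $X_0,\dots,X_k$, and $\xi_k$ is a centered random vector field drawn independently at the next step.

\subsection{Second-order Domingos theorem}
We first check that a modified equation, observed at multiples of $\eta$, has this form.

\begin{lemma}[One step]\label{lem:step}
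Let $a\in\cG^2$, and let $\sigma:\R^q\to\R^{q\times d}$ be a fixed Lipschitz map. Suppose that an adapted process $\bar X_t=O(1)$ satisfies
\begin{equation}\label{eq:mod}
d\bar X_t=\Bigl[a(\bar X_t)-\frac\eta2Da(\bar X_t)a(\bar X_t)+O(\eta^2)\Bigr]dt+\sqrt\eta\,\sigma(\bar X_t)\,dW_t .
\end{equation}
Then $(\bar X_{k\eta})_k$ satisfies~\eqref{eq:rec} with $\xi_k(z)=\eta^{-1/2}\sigma(z)(W_{(k+1)\eta}-W_{k\eta})$.
\end{lemma}

\begin{proof}
Put $z=\bar X_{k\eta}$ and $\delta_s=\bar X_{k\eta+s}-z$ for $0\le s\le\eta$. By~\eqref{eq:mod} and~\eqref{eq:bdg}, $\delta_s=O(\eta)$. The drift on this interval is therefore $a(z)+O(\eta)$, so $\E_k\delta_s=s\,a(z)+O(\eta^2)$. Expanding the drift one order further gives
\[
r_k=Da(z)\int_0^\eta\Bigl(\delta_s-\frac\eta2a(z)\Bigr)ds
+\sqrt\eta\int_0^\eta\bigl[\sigma(z+\delta_s)-\sigma(z)\bigr]\,dW_{k\eta+s}+O(\eta^3).
\]
Both displayed terms are $O(\eta^2)$. The second has conditional mean zero. The first has conditional mean $O(\eta^3)$, because $\int_0^\eta(s-\eta/2)\,ds=0$.
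\end{proof}

The case $\sigma=0$ gives~\cite[Theorem 3.1]{ghm2}. We spell out the regularity that is implicit there in the use of the modified equation.

\begin{theorem}[GD]\label{thm:gd}
Let $f(x,\cdot)\in\cC^1$ and $L\in\cC^3$. Suppose that a deterministic path $Z_t$ starts at $\Theta_0$, stays in a ball independent of $\eta$, and satisfies $\dot Z_t=-[\nabla L+\frac\eta2\nabla^2L\nabla L](Z_t)+O(\eta^2)$ on $[0,T]$. Then, as $\eta\to0$, the GD iterates satisfy
\[
f(x,\Theta_K)=f(x,\Theta_0)-\frac1N\sum_{n=1}^N\int_0^T\Bigl(K_t+\frac\eta2K_t^{\rm cur}\Bigr)(x,x_n)\,\ell_n'(t)\,dt+O(\eta^2).
\]
\end{theorem}

\begin{proof}
Cut $L$ off smoothly outside a larger ball and take $a=-\nabla L$. Lemma~\ref{lem:step} gives $Z_{(k+1)\eta}=\Psi(Z_{k\eta})+O(\eta^3)$. Since $\Psi$ is $(1+C\eta)$-Lipschitz, $Z_{k\eta}=\Psi^k(\Theta_0)+O(\eta^2)$. For small $\eta$ the iterates therefore never meet the cutoff, and $f(x,\Theta_K)=f(x,Z_T)+O(\eta^2)$. Now integrate $\frac d{dt}f(x,Z_t)=\nabla f(x,Z_t)^\top\dot Z_t$ and use~\eqref{eq:chain}.
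\end{proof}

\subsection{The sampling-induced term for random batches}
The next lemma says that, to second order, expectations under~\eqref{eq:rec} do not distinguish batch noise from Gaussian noise with the same covariance.

\begin{lemma}[Comparison]\label{lem:comp}
In the setting of Lemma~\ref{lem:step}, let $a$ be Lipschitz and in $\cG^3$, and let $\bar X_0=\theta_0$ be fixed. Let $X_k=O(1)$ start at $\theta_0$ and satisfy~\eqref{eq:rec} with $\xi_k=\xi_{\cB_k}$, where the $\xi_\cB$ are fixed Lipschitz vector fields with $\E_\cB\xi_\cB=0$ and $\E_\cB[\xi_\cB\xi_\cB^\top]=\sigma\sigma^\top$. Then, for every $g\in\cG^3$,
\[
\E g(X_K)=\E g(\bar X_T)+O(\eta^2).
\]
Moreover, $\bar X_t=\theta_{\lfloor t/\eta\rfloor}+O(\sqrt\eta)$, where $\theta_k=\Psi^k(\theta_0)$.
\end{lemma}

\begin{proof}
In Steps 1 and 2, $X_k$ stands for either of the sequences $X_k$ and $\bar X_{k\eta}$. Both satisfy~\eqref{eq:rec}. For both, $\xi_k(z)$ has covariance $\sigma\sigma^\top(z)$, and $\xi_k(0)$ and the Lipschitz constant of $\xi_k$ are $O(1)$.

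\smallskip\noindent\emph{Step 1: telescoping.}
The iterates $\Psi^j$, $j\le K$, lie in $\cG^3$ uniformly. Indeed, since $a$ is Lipschitz, $|\Psi^j(z)|\le C(1+|z|)$ and $|D\Psi^j|\le C$. For $i=2,3$ the chain rule gives
\[
|D^i\Psi^{j+1}|\le(1+C\eta)|D^i\Psi^j|+\eta P_i,
\]
where $P_i$ is a polynomial in the norms of $D^2a\circ\Psi^j$, $D^3a\circ\Psi^j$ and the derivatives of $\Psi^j$ of order less than $i$. Gronwall's inequality gives the claim for $i=2$ and then for $i=3$.

Thus $u_k=g\circ\Psi^{K-k}\in\cG^3$, and $u_k=u_{k+1}\circ\Psi$. By~\eqref{eq:rec}, the deviation $\zeta_k=X_{k+1}-\Psi(X_k)$ satisfies
\[
\zeta_k=O(\eta),\qquad \E_k\zeta_k=O(\eta^3),\qquad \E_k[\zeta_k\zeta_k^\top]=\eta^2\sigma\sigma^\top(X_k)+O(\eta^3).
\]
Expand $u_{k+1}(X_{k+1})$ to degree two at $\Psi(X_k)$, take expectations, and sum over $k$:
\begin{equation}\label{eq:tele}
\E g(X_K)=g(\theta_K)+\frac{\eta^2}2\sum_{k<K}\E h_k(X_k)+O(\eta^2),\qquad
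h_k=\Tr\bigl[(\nabla^2u_{k+1}\circ\Psi)\,\sigma\sigma^\top\bigr].
\end{equation}
The functions $h_k$ are the same for both sequences, and their Lipschitz constants on balls grow at most polynomially with the radius. It remains to show that the two values of $\E h_k(X_k)$ differ by $O(\eta)$.

\smallskip\noindent\emph{Step 2: linearization.}
Define $S_0=0$ and $S_{k+1}=D\Psi(\theta_k)S_k+\eta\,\xi_k(\theta_k)$. Then
\begin{equation}\label{eq:S}
S_k=\eta\sum_{j<k}D\Psi^{k-j-1}(\theta_{j+1})\,\xi_j(\theta_j)
\end{equation}
is a sum of independent centered vectors of size $O(\eta)$, so $S_k=O(\sqrt\eta)$ by~\eqref{eq:bdg}. Hence $a(\theta_k+S_k)=a(\theta_k)+Da(\theta_k)S_k+O(\eta)$, and the error $e_k=X_k-\theta_k-S_k$ satisfies
\[
e_k=\eta\sum_{j<k}\bigl[a(X_j)-a(\theta_j+S_j)\bigr]+\eta\sum_{j<k}\bigl[\xi_j(X_j)-\xi_j(\theta_j)\bigr]+O(\eta).
\]
The terms of the second sum are martingale differences. Since $\xi_j$ is independent of $X_j$, their $L^p$ norms are at most $C_p\|e_j+S_j\|_p$. Cauchy--Schwarz for the first sum and~\eqref{eq:bdg} for the second give $\|e_k\|_p^2\le C_p\eta\sum_{j<k}\|e_j\|_p^2+C_p\eta^2$. By Gronwall's inequality,
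\begin{equation}\label{eq:lin}
X_k=\theta_k+S_k+O(\eta).
\end{equation}
As $\bar X$ moves by $O(\eta)$ within a step, this proves the last assertion of the lemma.

\smallskip\noindent\emph{Step 3: changing the noise.}
Let $\pi$ be the projection onto the closed unit ball. Since $|y-\pi(y)|\le|y|^2$, we may replace $S_k$ by $\pi(S_k)$ in~\eqref{eq:lin}. Therefore
\[
\E h_k(X_k)=\E h_k\bigl(\theta_k+\pi(S_k)\bigr)+O(\eta),
\]
and $y\mapsto h_k(\theta_k+\pi(y))$ is $C$-Lipschitz. For batch noise, the summands of~\eqref{eq:S} are bounded by $C\eta$. For Brownian noise, $S_k$ is a centered Gaussian vector with the same covariance. By Lemma~\ref{lem:clt} the two expectations differ by $O(\eta)$, as required.
\end{proof}

We can now prove the main theorem, \cite[Theorem 3.2]{ghm2}.

\begin{theorem}[SGD]\label{thm:sgd}
Under Assumption~\ref{ass}, the iterates~\eqref{eq:sgd} and the path~\eqref{eq:sde} satisfy
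\begin{align*}
\E f(x,\Theta_K)=f(x,\Theta_0)
&-\frac1N\,\E\int_0^T\sum_{n=1}^NK_t(x,x_n)\,\ell_n'(t)\,dt
-\frac\eta{2N}\,\E\int_0^T\sum_{n=1}^NK_t^{\rm cur}(x,x_n)\,\ell_n'(t)\,dt\\
&+\frac\eta2\,\E\int_0^T\Tr\bigl(\nabla^2f(x,Z_t)\,\Sigma(Z_t)\bigr)\,dt+O(\eta^2).
\end{align*}
\end{theorem}

\begin{proof}
The iterates are bounded, since $|\Theta_{k+1}|\le(1+C\eta)|\Theta_k|+C\eta$. They satisfy~\eqref{eq:rec} with $a=-\nabla L$, $\xi_\cB=\varepsilon_\cB$ and $r_k=0$. Equation~\eqref{eq:sde} is~\eqref{eq:mod} with $\sigma=\Sigma^{1/2}$. So Lemma~\ref{lem:comp}, with $g=f(x,\cdot)$, gives~\eqref{eq:weak}. In It\^o's formula for $g(Z_T)$ the stochastic integral has an $O(1)$ integrand and hence mean zero. Thus
\[
\E g(Z_T)=g(\Theta_0)+\E\int_0^T\Bigl[-\nabla g^\top\nabla L-\frac\eta2\nabla g^\top\nabla^2L\,\nabla L+\frac\eta2\Tr(\nabla^2g\,\Sigma)\Bigr](Z_t)\,dt .
\]
Substituting~\eqref{eq:chain} finishes the proof.
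\end{proof}

\subsection{Transported path kernels for SGDM}
Fix $\mu>0$. In the scaling of~\cite{lte}, SGDM with momentum parameter $\beta=1-\mu\eta$ is
\[
m_{k+1}=\beta m_k-\eta\nabla L_{\cB_k}(\Theta_k),\qquad \Theta_{k+1}=\Theta_k+\eta\,m_{k+1},\qquad m_0=0.
\]
Write $G_t=\nabla L(Z_t)$ and $H_t=\nabla^2L(Z_t)-\mu^2I$. The path used in~\cite{ghm2} starts at $(Z_0,M_0)=(\Theta_0,0)$ and solves
\begin{equation}\label{eq:sdem}
\begin{aligned}
dZ_t&=\bigl[(1-\tfrac{\eta\mu}2)M_t-\tfrac\eta2G_t\bigr]dt,\\
dM_t&=\bigl[-\mu M_t-(1+\tfrac{\eta\mu}2)G_t+\tfrac\eta2H_tM_t\bigr]dt+\sqrt\eta\,\Sigma^{1/2}(Z_t)\,dW_t .
\end{aligned}
\end{equation}
The coefficients are locally Lipschitz with linear growth, so $(Z_t,M_t)=O(1)$. Define
\begin{align*}
K_{t,s}(x,x')&=e^{-\mu(t-s)}\bigl(1-\tfrac{\eta\mu^2}2(t-s)\bigr)\nabla f(x,Z_t)^\top\nabla f(x',Z_s),\\
K_{t,s}^{\rm cur}(x,x')&=e^{-\mu(t-s)}\,\nabla f(x,Z_t)^\top\Bigl(\int_s^t\nabla^2L(Z_r)\,dr\Bigr)\nabla f(x',Z_s),\\
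V_t&=\sqrt\eta\int_0^te^{-\mu(t-s)}\Sigma^{1/2}(Z_s)\,dW_s .
\end{align*}

\begin{theorem}[SGDM]\label{thm:sgdm}
Under Assumption~\ref{ass},
\begin{align*}
\E f(x,\Theta_K)=f(x,\Theta_0)
&-\frac1N\,\E\int_0^T\!\!\int_0^t\sum_{n=1}^N\Bigl(K_{t,s}+\frac\eta2K_{t,s}^{\rm cur}\Bigr)(x,x_n)\,\ell_n'(s)\,ds\,dt\\
&-\frac\eta{2N}\,\E\int_0^T\sum_{n=1}^NK_t(x,x_n)\,\ell_n'(t)\,dt
+\E\int_0^T\nabla f(x,Z_t)^\top V_t\,dt+O(\eta^2).
\end{align*}
If $Z_t$ has a Malliavin derivative with $\sup_{t\le T}\E\int_0^t|D_sZ_t|^2ds<\infty$, the last expectation equals
\begin{equation}\label{eq:mall}
\sqrt\eta\;\E\int_0^T\!\!\int_0^te^{-\mu(t-s)}\Tr\bigl((D_sZ_t)^\top\nabla^2f(x,Z_t)\,\Sigma^{1/2}(Z_s)\bigr)\,ds\,dt .
\end{equation}
\end{theorem}

The last condition serves only to write the sampling term in the notation of~\cite{ghm2}. It holds for every SDE with Lipschitz coefficients~\cite[Theorem 2.2.1]{nualart}, and~\cite[Lemma 3.2]{ghm2} assumes that the drift of~\eqref{eq:sdem} is Lipschitz. So Theorem~\ref{thm:sgdm} contains~\cite[Theorem 3.3]{ghm2}.

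\begin{proof}
Put $F=\mu m+\nabla L(z)$ and $a(z,m)=(m-\eta F,-F)$. The pair $(\Theta_k,m_k)$ is bounded as before. It satisfies~\eqref{eq:rec} with $\xi_\cB(z,m)=(0,\varepsilon_\cB(z))$ and the conditionally centered remainder $r_k=(\eta^2\varepsilon_{\cB_k}(\Theta_k),0)$. Moreover,
\[
a-\tfrac\eta2(Da)a=\bigl(m-\tfrac\eta2F,\;-(1+\tfrac{\eta\mu}2)F+\tfrac\eta2\nabla^2L(z)\,m\bigr)+O(\eta^2)
\]
at any argument that is $O(1)$. Hence~\eqref{eq:sdem} has the form~\eqref{eq:mod}. Lemma~\ref{lem:comp} gives~\eqref{eq:weak}, and shows that $Z_t$ is within $O(\sqrt\eta)$ of a bounded deterministic path.

Let $(\cJ y)_t=\int_0^te^{-\mu(t-s)}y_s\,ds$. The integrating factor $e^{\mu t}$ turns the equation for $M$ into
\[
M=-(1+\tfrac{\eta\mu}2)\cJ G+V+\tfrac\eta2\cJ(HM).
\]
In particular $M=-\cJ G+V+O(\eta)$. Inserting this in the last term, and the result in the equation for $Z$, we get
\begin{equation}\label{eq:Zdot}
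\dot Z=-\cJ G-\tfrac\eta2\cJ(H\cJ G)-\tfrac\eta2G+V+\tfrac\eta2\bigl[\cJ(HV)-\mu V\bigr]+O(\eta^2).
\end{equation}
Multiply by $\nabla f(x,Z_t)^\top$, take expectations and integrate over $[0,T]$. The left side becomes $\E f(x,Z_T)-f(x,\Theta_0)$. Each $V_s$ is centered and $O(\sqrt\eta)$, while $\nabla f(x,Z_t)$ and $H_s$ are deterministic up to $O(\sqrt\eta)$. The term with the square bracket therefore contributes $O(\eta^2)$. By Fubini's theorem,
\[
\cJ(H\cJ G)_t=\int_0^te^{-\mu(t-s)}\Bigl(\int_s^t\nabla^2L(Z_r)\,dr-\mu^2(t-s)I\Bigr)G_s\,ds .
\]
With~\eqref{eq:chain}, the first three terms of~\eqref{eq:Zdot} now give the kernel terms, and $V$ gives the last term.

Finally, for $\phi\in\cC_c^1(\R^d;\R^d)$ and adapted square-integrable $U$, Malliavin duality and the chain rule~\cite[Sections 1.2--1.3]{nualart} state that
\[
\E\Bigl[\phi(Z_t)^\top\int_0^tU_s\,dW_s\Bigr]=\E\int_0^t\Tr\bigl((D\phi(Z_t)D_sZ_t)^\top U_s\bigr)\,ds .
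\]
Since $Z$ has all moments, a cutoff and dominated convergence allow $\phi=\nabla f(x,\cdot)$ with $U_s=\sqrt\eta\,e^{-\mu(t-s)}\Sigma^{1/2}(Z_s)$. This gives~\eqref{eq:mall}.
\end{proof}

\section{Implications for the Hypotheses}\label{sec:impl}
The following observations are not used in the proofs.

\subsection{Smoother models}
If in addition $f(x,\cdot)\in\cG^4$, $L\in\cG^5$ and $\Sigma\in\cG^2$, the appendix is unnecessary. In that case $h_k\in\cG^2$, so~\eqref{eq:lin}, Taylor's formula and $\E S_k=0$ give $\E h_k(X_k)=h_k(\theta_k)+O(\eta)$ for both noises. This line replaces Step 3.

\subsection{The Kolmogorov function can be nondifferentiable}
Take $d=N=2$, batches of size one, and per-sample losses $\pm(\frac12z_1|z_1|+z_2)$. Then $L=0$, and the batch gradients $\pm(|z_1|,1)$ are Lipschitz. Equation~\eqref{eq:sde} becomes $dZ^1=\sqrt\eta\,|Z^1|\,dB$, $dZ^2=\sqrt\eta\,dB$ for a scalar Brownian motion $B$. Started at $z$, the first coordinate is a geometric Brownian motion with $\E|Z_t^1|=|z_1|$. For the prediction $f(x,z)=z_1z_2$, It\^o's formula gives
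\[
\E[f(x,Z_t)\mid Z_0=z]=z_1z_2+\eta t\,|z_1| .
\]
This function is not $\cC^1$, so it is not a pointwise limit of functions bounded in $\cG^3$. A $\cG^3$ bound uniform in the mollification, as used in the proof of~\cite[Theorem 3]{lte}, therefore requires more than Assumption~\ref{ass}. Theorem~\ref{thm:sgd} covers this example.

\subsection{The Lipschitz condition cannot be omitted}\label{sec:lip}
Take full batches, $L(z)=-z^4$, $f(x,z)=z$, $\Theta_0=1$, $T=1$ and $\eta\le1/6$. The path solves $\dot Z=4Z^3-24\eta Z^5$, so $Z_T\le(6\eta)^{-1/2}$. Once the iterates $\Theta_{k+1}=\Theta_k+4\eta\Theta_k^3$ reach $2^i$, they reach $2^{i+1}$ within $4^{-i-1}K+1$ steps. Hence $\Theta_K\ge2^{\lfloor2K/3\rfloor}$, and~\eqref{eq:weak} fails although $f(x,\cdot)$ and $L$ are polynomials.

\section{Conclusion}\label{sec:concl}
The three second-order formulas follow from the single recursion~\eqref{eq:rec}. The curvature correction is what makes the continuous path follow the deterministic update with mean error $O(\eta^3)$ per step. After telescoping along that update, the noise enters only through a term that already carries a factor $\eta$. A first-order Gaussian approximation of the fluctuations then gives second-order accuracy for the prediction.

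\appendix
\section{A lemma on independent sums}
\begin{lemma}\label{lem:clt}
Let $S$ be a finite sum of independent centered random vectors in $\R^q$, each of norm at most $b$. Let $S'$ be a centered Gaussian vector with the same covariance. Then $|\E h(S)-\E h(S')|\le Cb$ for every $1$-Lipschitz function $h$, where $C$ depends only on $q$.
\end{lemma}

\begin{proof}
By uniform approximation, assume that $h$ is smooth with bounded Hessian. Write $\operatorname{Cov}S=AA^\top$ with $A\in\R^{q\times r}$ injective. The summands lie in the range of $A$ almost surely, so they equal $AY_j$, where the $Y_j$ are independent and centered and $Y=\sum_jY_j$ has identity covariance. Let $\Gamma$ be an independent standard Gaussian vector in $\R^r$. For $\alpha\in[0,\pi/2]$, put $c=\cos\alpha$, $s=\sin\alpha$ and
\[
\varphi(\alpha)=\E h\bigl(A(cY+s\Gamma)\bigr),\qquad v(y)=\E(\nabla h)\bigl(A(cy+s\Gamma)\bigr).
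\]
We must bound $\varphi(\pi/2)-\varphi(0)$. Differentiating the Gaussian density gives $|D^iv|\le Cs^{-i}$ for $i\le3$, and Gaussian integration by parts gives
\[
\varphi'(\alpha)=-s\,\E\bigl[AY\cdot v(Y)-\langle A,Dv(Y)\rangle\bigr],
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius product.

Let $(Y_j')$ be an independent copy of $(Y_j)$ and $\Delta_j=Y_j'-Y_j$. Then $|A\Delta_j|\le2b$ and $\sum_j\E|\Delta_j|^2=2r$. The error of the trapezoid rule,
\[
\rho_j=v(Y+\Delta_j)-v(Y)-\tfrac12\bigl[Dv(Y)+Dv(Y+\Delta_j)\bigr]\Delta_j,
\]
satisfies $|\rho_j|\le C\min(|\Delta_j|/s,\,|\Delta_j|^3/s^3)$. Swapping $Y_j$ and $Y_j'$ preserves the joint law, exchanges $Y$ with $Y+\Delta_j$, and reverses $\Delta_j$. Since $Y_j'$ is centered and independent of $Y$, it follows that
\[
\tfrac12\E[A\Delta_j\cdot\rho_j]=\E[AY_j\cdot v(Y)]-\tfrac12\E\langle A\Delta_j\Delta_j^\top,Dv(Y)\rangle .
\]
Summing over $j$, with $Q=\frac12\sum_jA\Delta_j\Delta_j^\top$, we obtain
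\[
\varphi'(\alpha)=-s\,\E\langle Q-A,Dv(Y)\rangle-\frac s2\sum_j\E[A\Delta_j\cdot\rho_j].
\]
Now $\E Q=A$, and independence gives $\E|Q-A|^2\le\frac14\sum_j\E\bigl[|A\Delta_j|^2|\Delta_j|^2\bigr]\le2rb^2$. As $s\ge2\alpha/\pi$,
\[
|\varphi'(\alpha)|\le Cb\Bigl(1+\sum_j\E\min\bigl(|\Delta_j|,\,|\Delta_j|^3/\alpha^2\bigr)\Bigr).
\]
Finally, $\int_0^\infty\min(\delta,\delta^3/\alpha^2)\,d\alpha=2\delta^2$ for $\delta\ge0$, so $\int_0^{\pi/2}|\varphi'|\le Cb\,(\pi/2+4r)$.
\end{proof}

\end{document}
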